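# Matched E/I modularity makes untrained balanced networks dynamically universal

Claude

*Autonomous unpublished manuscript*

## Abstract

In a balanced network that obeys Dale's law, the mean synaptic weights are as large as their fluctuations. We ask which population dynamics such a network can have when its weights are random and untrained, and how the answer depends on the modularities $r_E,r_I$ of excitation and inhibition. We study a modular network of $N$ sigmoid rate neurons with a deterministic weight scale of order $N^{-1/2}$. Prescribe any continuous fading-memory law for the module rates, for instance a differential equation of any order. At weak gain the rates may lie in any compact subinterval of $(0,1)$; at higher gain they must be low. We prove that if $r_E-r_I=O(N^{-1/2})$, then with probability bounded away from zero the network, once cued to a consistent state, follows the law to any given accuracy for all time. With probability close to one, tonic inputs of size $O(N^{-1/2})$ make it do so. The window is sharp: outside it, modules whose rates stay in the allowed range lock together unless inputs of order $|r_E-r_I|$ are applied. If inhibition is the more modular, every law for the common rate is still realized. Consequently, throughout the bulk-dominated phase and at every positive gain, the network has positive topological entropy with probability bounded away from zero. These probabilities may be very small.

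## Introduction

Cortical neurons receive strong excitation and strong inhibition that largely cancel [1]. The two cell types are also wired differently, and clustering of excitation alone can change population activity qualitatively [2]. A basic question is therefore which collective dynamics a given cell-type-specific architecture supports.

Giannakakis, Buendía, Vinogradov and Levina [3] addressed this question in a rate network whose excitatory and inhibitory modularities, $r_E$ and $r_I$, can be tuned separately. They located a Baik–Ben Arous–Péché (BBP) transition at $r_E-r_I\asymp N^{-1/2}$. Below it, in the bulk-dominated phase, their dynamical mean-field theory predicts a single stable state at low gain and chaos at high gain. In simulations, reservoir performance peaks close to the transition. They also note that sampled networks have spectral outliers which persist as $N\to\infty$ and which their theory neglects.

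Such outliers are known from random matrix theory [4,5]. They arise because balance amplifies an $O(N^{-1/2})$ difference between excitatory and inhibitory activity into an $O(1)$ current [6]. Simulations and non-rigorous mean-field theories show that the resulting population dynamics vary between realizations [7–10]. To our knowledge, it has not been determined which long-time dynamics can occur, or how modularity restricts them.

Here we answer both questions, for rates that stay in an interval $(0,\mu_*)$. This interval is all of $(0,1)$ at weak gain and is a range of low rates otherwise. In the BBP window, every continuous law for the module rates is followed approximately, after a cue and for all time, by a non-vanishing fraction of networks. Vanishing tonic inputs select any such law in most networks. Outside the window the modules cannot be controlled independently in this way. The proofs concern the finite network with its Bernoulli connections and sign-constrained weights.

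## Results

We use the network of [3]. It has $M$ modules of equal size, each half excitatory ($\sigma_j=1$) and half inhibitory ($\sigma_j=-1$). Let $a(j)$ be the module of neuron $j$, and let $r_j$ equal $r_E$ or $r_I$ according to its type. The weights are

$$
W_{ij}=\frac{g}{\sqrt N}\,\sigma_jA_{ij}\,\omega_{ij},\qquad 
\mathbb P(A_{ij}=1)=p_{ij}=\frac pM\left[1-r_j+Mr_j\,\delta_{a(i)a(j)}\right].
\tag{1}
$$

Here $A_{ij}\in\{0,1\}$, the magnitudes $\omega_{ij}$ are uniform on $[w_0,w_1]$ with $0<w_0<w_1$, and all these variables are independent. The numbers $M$, $p\in(0,1]$, $w_0$ and $w_1$ are fixed. The gain $g$ and the modularities may depend on $N$. We assume that $g$ has a positive limit and that $r_E,r_I$ have limits in $[0,1)$, not both zero. Put $\Delta=r_E-r_I$. For $M=1$ the modularities play no role and we take $\Delta=0$.

The activity $x\in[0,1]^N$ evolves as

$$
\dot x=-x+\phi(y),\qquad y=Wx+s(t)+b+\theta(t),\qquad \phi(y)=\frac1{1+e^{-y}}.
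\tag{2}
$$

The stimulus is $s_i=u_{k(i)}(t)$, where $u_1,\dots,u_{n_u}$ are input channels and $u_0=0$ (see Methods). The case $n_u=0$ is the autonomous network. The vector $b$ is a tonic input. The cue $\theta$ is constant on each module and serves only to set the initial state. It is continuous, arbitrary for $t\le0$, and equal to $e^{-t}\theta(0)$ for $t\ge0$.

Our observables are the module averages

$$
\mu_a=\langle\phi(y)\rangle_a,\qquad m_a=\langle x\rangle_a,\qquad\text{so that}\qquad \dot m=-m+\mu .
$$

Supplementary I defines a constant $\mu_*\in(0,1]$ that depends only on the model parameters, with $\mu_*=1$ for small $g$. Fix a nondegenerate compact interval $J\subset(0,\mu_*)$ and a number $L\ge1$. All inputs are $L$-Lipschitz and bounded by $1$.

A **law** is a continuous map $U$ from pasts $(m,u)$ to $J^M$. Pasts are functions on $(-\infty,0]$, with $m_a$ being $1$-Lipschitz and $[0,1]$-valued. They form a compact space under locally uniform convergence, so continuity is the usual fading-memory condition [11]. We write $U(t)=U(m(t+\cdot),u(t+\cdot))$.

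A **trial** is a solution of (2) on $\mathbb R$, for some input and cue, whose rates $\mu_a$ are $L$-Lipschitz and $J$-valued for $t\le0$. Every such past can be imposed by a cue (see Methods). The network **obeys $U$ within $\varepsilon$** if every trial with $\mu(0)=U(0)$ satisfies

$$
|\dot m(t)+m(t)-U(t)|\le\varepsilon\qquad\text{for all }t\ge0 .
\tag{3}
$$

This is a property of one fixed network, uniform over inputs and time. Limits of trials as $t\to\infty$ are solutions with no cue that satisfy (3) on the whole real line.

### In the BBP window every law occurs with non-vanishing probability

We consider two cases, with $\kappa<\infty$ fixed.

- **(a)** $\sqrt N\,|\Delta|\le\kappa$, and $U$ is any law.
- **(b)** $\sqrt N\,\Delta\le\kappa$, and $U$ is any law with $U_1=\dots=U_M$.

Case (a) contains the BBP line of [3]. Case (b) contains their bulk-dominated phase, including fixed $r_E<r_I$.

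**Theorem 1.** *In case (a) or (b), for every $\varepsilon>0$,*

$$
\liminf_{N\to\infty}\ \mathbb P\big(\text{the network with } b=0 \text{ obeys } U \text{ within }\varepsilon\big)>0 .
$$

Although $U$ has fading memory, the dynamics (3) need not. In particular, laws include differential equations of every order. Let

$$
(\mathcal Kf)(t)=\int_{-\infty}^te^{s-t}f(s)\,ds,
$$

so that $m=\mathcal K\mu$. Fix an interior point $\mu_0$ of $J$ and define $z$ by $\mathcal K^n\mu=\mu_0+\vartheta z$. Then $\mu=\mu_0+\vartheta(1+d/dt)^nz$. The jet $(z,\dots,z^{(n-1)})$ is an invertible affine function of $(m,\mathcal Km,\dots,\mathcal K^{n-1}m)$.

Given a continuous $F$ and a compact set of jets, put

$$
U=\mu_0+\vartheta\Big[F(z,\dots,z^{(n-1)},u)+\sum_{k<n}\tbinom nk z^{(k)}\Big]
\tag{4}
$$

on that set. For small $\vartheta$ this extends to a law, and (3) becomes $|z^{(n)}-F|\le\varepsilon/\vartheta$ while the jet stays in the set. In case (a), $z$ has $M$ components. In case (b), the construction applies to the network-averaged rate.

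**Corollary.** *Suppose that $\sqrt N\Delta\le\kappa$, that $n_u=0$, and that there is no tonic input or cue. For every positive limiting gain, the probability that the flow (2) has positive topological entropy stays bounded away from zero as $N\to\infty$.*

Thus no part of the bulk-dominated phase is monostable with probability tending to one. At small gain the effect is due entirely to the mean weights, since the network with $W$ replaced by $W-\mathbb EW$ is then a global contraction.

### Vanishing tonic inputs select the law

**Theorem 2.** *In case (a) or (b), for every $\varepsilon>0$ there is a constant $C$ such that, for all large $N$, the following holds with probability at least $1-\varepsilon$. There is a tonic input with*

$$
\max_i|b_i|\le C/\sqrt N
$$

*for which the network obeys $U$ within $\varepsilon$.*

No synapse is changed, and no readout or feedback is trained. Summed over the whole network, the absolute input is $O(\sqrt N)$. This is the order of the excitatory current received by a single neuron.

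The mechanism is as follows. The input is $b_i=\Lambda\sigma_ic_i/\sqrt N$, with $c$ bounded and computed from $W$. It creates an E–I difference of order $N^{-1/2}$, which balance amplifies into a feedback current proportional to $\Lambda\langle c\,\phi'(y)\rangle_a$. The random connectivity is rich enough for this average to approximate $U_a-\mu_a$. It competes with the spontaneous E–I difference, and we show that the latter contributes only $O(\sqrt\Lambda)$, uniformly over all relevant histories. For large $\Lambda$ the designed feedback wins. Theorem 1 follows because a change of the weights with bounded $\chi^2$-divergence imitates this input.

### Outside the window the modules lock together

Write $\|b\|$ for the root mean square of the entries of $b$.

**Theorem 3.** *For any $\Delta$ there are a constant $C$ and a tight sequence of random variables $Z_N$ such that the following holds with probability tending to one. For every $b$ with $\|b\|\le1/C$, every solution on $\mathbb R$ with no cue and with $\mu(t)\in J^M$ for all $t$ satisfies*

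$$
|\Delta|\max_{a,a'}|m_a-m_{a'}|\le C\|b\|+\frac{Z_N}{\sqrt N}\big(1+\sqrt N|\Delta|\big)^{3/4},
\tag{5}
$$

$$
\operatorname{Lip}(\mu)\le Z_N+C\sqrt N\big(|\Delta|+\|b\|\big).
\tag{6}
$$

Suppose that $M\ge2$ and $\sqrt N|\Delta|\to\infty$. Take a constant law with unequal components and a small $\varepsilon$. By (5), applied to a slightly larger interval, with probability tending to one no input of size $o(|\Delta|)$ makes the network obey this law. The window in case (a) therefore cannot be widened in either theorem.

Inequality (6) shows that the order $N^{-1/2}$ in Theorem 2 cannot be lowered for all laws. For example, a steep function of a periodic input forces $\mu$ to change as fast as we like.

## Discussion

These results identify a computational distinction of the BBP window. For rates in $(0,\mu_*)$, it is exactly the regime in which an untrained network has $M$ freely programmable population variables at input cost $O(N^{-1/2})$. Excess inhibitory modularity leaves one.

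The closest earlier work is that of Hayakawa and Fukai [9]. They derived a stochastic mean-field theory for one E/I pair and observed that inputs to $O(\sqrt N)$ neurons can entrain the network. We borrow their idea of clamping the common current and treating the amplified fluctuation as feedback. Related realization-dependent dynamics appear in [7,8,10]. These studies are not rigorous and do not determine the set of possible dynamics. The rigorous limit theorem of Touboul [12] concerns finite times and mean weights of order $1/N$.

Maass, Joshi and Sontag [13] showed that designed feedback lets a fading-memory circuit simulate differential equations of any order. Here the feedback is supplied by Dale's law and balance. Williams et al. [14] proved that random recurrent networks with learned biases approximate trajectories over finite times, using biases that switch units off. Theorem 2 holds for all times with biases that tend to zero, and Theorem 1 needs none. Febbe et al. [15] found numerically a reservoir optimum at distance $N^{-1/2}$ from global balance, which is the same scale as our window.

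The theory has several limitations.

- We do not estimate the constants. The probabilities in Theorem 1 may be tiny, and the required $N$ very large. The theorem does not say that typical weakly coupled networks are chaotic.
- At large gain we control only low rates, and we make no claim about arbitrary initial states.
- Our gain is deterministic. This corresponds to normalizing by the theoretical leading eigenvalue, as in the analysis of [3]. We do not treat normalization by the sampled eigenvalue, which is used in their simulations.
- Our notion of capability differs from the prediction error of a trained readout. We do not derive the performance curves of [3].

## Methods

### Input and notation

A *cell* is the set of neurons with a given module, type and channel $k\in\{0,\dots,n_u\}$. All cells have the same size. A *group* is the union of the two cells with the same module and channel. The silent channel $k=0$ is an addition to the model of [3]; it lets the network distinguish a stimulus from its own common current.

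Products and functions of vectors act coordinatewise. We write $|x|$ for the Euclidean norm, $\|x\|=|x|/\sqrt N$, and $\|\cdot\|_{\rm op}$ for the operator norm. The average over module $a$ is $\langle x\rangle_a$, the vector of these $M$ averages is $\langle x\rangle$, and the average over all neurons is $\overline{x}$. Unless stated otherwise, constants $C$ and $c_0>0$ depend only on the model, $J$, $L$ and $\kappa$.

### Connectivity

Let $X=W-\mathbb EW$. Its entries are independent, centered and bounded by $Cg/\sqrt N$. Rows in the same module have the same law. The quantity $N\operatorname{Var}X_{ij}$ depends only on the cells of $i$ and $j$ and has a positive limit.

On $\mathbb R^M$ let $\Pi=\mathbf 1\mathbf 1^{\!\top}/M$ and $P=I-\Pi$. Put $\bar r=(r_E+r_I)/2$ and $\bar w=gp(w_0+w_1)/(2M)$. By (1), the current $(\mathbb EW)x+\theta$ is constant on modules, with values

$$
h=\theta+\bar w\sqrt N\Big[(\Pi+\bar rP)\langle\sigma x\rangle+\tfrac\Delta2Pm\Big].
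\tag{7}
$$

Hence, for $t\ge0$,

$$
\dot h=-h+\bar w\sqrt N\Big[(\Pi+\bar rP)\langle\sigma\phi(y)\rangle+\tfrac\Delta2P\mu\Big].
\tag{8}
$$

### Cues

For fixed $x$ and $t$, the rate $\mu_a$ increases from $0$ to $1$ with $h_a$ and does not involve the other components of $h$. A prescribed path of rates therefore determines $h$ as a function of $(x,t)$ that is smooth in $x$. The resulting equation preserves $[0,1]^N$, so by compactness it has a solution on $(-\infty,0]$. Equation (7) then gives the cue.

By Brouwer's theorem, for each input some constant past satisfies $\mu(0)=U(0)$. Thus (3) is never vacuous.

---

# Supplementary information

We use three standard facts.

1. Let an $N\times N$ matrix have independent centered entries bounded by $B/\sqrt N$, and fix $\tau\in(0,1)$. With probability at least $1-e^{-c_\tau N}$, its norm is at most $CB$, and every submatrix with at most $\tau N$ rows and columns has norm at most $CB\sqrt{\tau\log(e/\tau)}$. This is [16, Theorem 4.4.5] with a union bound.
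2. Functions on a unit interval with $|V|,|\dot V|\le B$ and $\operatorname{Lip}(\dot V)\le\Lambda$ have metric entropy at most $C\sqrt{\Lambda/\rho}+C\log(2+B/\rho)$ at sup-norm scale $\rho$ [17].
3. The expected supremum of a centered process with sub-Gaussian increments is at most a constant times the integral of the square root of its metric entropy (Dudley's bound, [16, Theorem 8.1.3]).

## I. The driven network

Choose $K=Cg$ large enough that $\|X\|_{\rm op}\le K/2$ with probability $1-e^{-c_0N}$. If $K\le1$, let $\mathcal G=\{\|X\|_{\rm op}\le K\}$.

If $K>1$, choose a large constant $H\ge4K$ with $2Ke^{-H/2}\le1/(32K)$. In this case $\mathcal G$ also requires that all submatrices with at most $8e^{-H}N$ rows and columns have norm at most $1/(32K)$.

Let $\mathcal G^\circ$ be the event that these bounds hold with a factor two to spare. For $H$ large, Fact 1 gives $\mathbb P(\mathcal G^\circ)\ge1-e^{-c_0N}$. The same holds for any matrix with independent centered entries obeying the same bound as those of $X$.

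Consider, for $t\le0$, the driven equation

$$
\dot x=-x+\phi(y),\qquad y=v(t)+Xx+f(t),
\tag{9}
$$

where $v$ is bounded and constant on groups. Call $(v,f)$ *admissible* if $\|f\|\le1$ and, when $K>1$, also $v\le-H$ and $\|f\|\le e^{-H/2}$. Let $\nu$ be the measure $\delta_0+e^{s/2}ds$ on $(-\infty,0]$.

**Lemma 1.** *On $\mathcal G$, for admissible $(v,f)$, equation (9) has a unique solution in $[0,1]^N$ on $(-\infty,0]$. Let $D(t)$ be the diagonal matrix of slopes of $\phi$ along one such solution, or of secant slopes between two. The propagator of $\dot\xi=(-1+DX)\xi$ satisfies*

$$
\|\Phi(t,s)\|_{\rm op}\le Ce^{-(t-s)/2}.
$$

*This also holds for solutions started from $0$ at a finite time. For two admissible pairs,*

$$
\|x(0)-\tilde x(0)\|+\|y(0)-\tilde y(0)\|\le C\int\big(\|v-\tilde v\|+\|f-\tilde f\|\big)\,d\nu .
\tag{10}
$$

*Proof.* Existence follows by compactness. We claim that $\|D(t)XD(s)X\|_{\rm op}\le1/16$ for all $t,s$. For $K\le1$ this follows from $\phi'\le1/4$.

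For $K>1$ we have $\phi(y_j)\le e^{-H/2}+2|(Xx+f)_j|/H$. Hence $\|\phi(y)\|\le\frac32e^{-H/2}+\frac12\|x\|$, which gives $\|x\|\le3e^{-H/2}$ and $\|Xx+f\|\le He^{-H/2}$. So at most $4e^{-H}N$ neurons have $y_j>-H/2$.

Since $\phi'(y)\le e^y$, the entries of $D(t)$ are at most $e^{-H/2}$ outside a set of size $8e^{-H}N$. Therefore

$$
\|D(t)XD(s)\|_{\rm op}\le2Ke^{-H/2}+\frac1{32K}\le\frac1{16K},
$$

which proves the claim.

A product of $n$ factors $DX$ thus has norm at most $C4^{-n}$, and the Dyson series gives the bound on $\Phi$. The difference $\xi=x-\tilde x$ solves $\dot\xi=(-1+DX)\xi+D(v-\tilde v+f-\tilde f)$. This yields (10) and uniqueness. ∎

In (2) we have $v=h_a+u_k$ and $\|Xx+f\|\le K+1$. By Chebyshev's inequality,

$$
\mu_a\ge\tfrac12\phi\big(h_a-1-\sqrt{2M}(K+1)\big).
$$

Define

$$
\mu_*=1\quad(K\le1),\qquad \mu_*=\tfrac12\phi\big(-H-2-\sqrt{2M}(K+1)\big)\quad(K>1).
$$

Fix a compact interval $J^+\subset(0,\mu_*)$ containing $J$ in its interior. If $\mu\in(J^+)^M$, Chebyshev's inequality confines the entries of $v$ to a fixed compact interval $\mathcal I$, with $\mathcal I\subset(-\infty,-H]$ when $K>1$. For such $v$ it also gives

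$$
c_0\le\partial\mu_a/\partial h_a=\langle\phi'(y)\rangle_a\le1/4 .
\tag{11}
$$

For $\Lambda\ge1$, let $\Omega_\Lambda$ be the compact set of $\Lambda$-Lipschitz histories $v$ with entries in $\mathcal I$. It is invariant under the shifts $v_t=v(t+\cdot)$, $t\le0$. Write $x[v]$, $y[v]$ for the solution of (9) with $f=0$, evaluated at time $0$ unless a time is shown.

**Lemma 2.** *For $0<\rho\le1$ there is a deterministic subset of $\Omega_\Lambda$ of log-cardinality at most $C\Lambda\rho^{-1/2}$ with the following property. On $\mathcal G$, each $y[v]$ with $v\in\Omega_\Lambda$ is within $\rho$, in the norm $\|\cdot\|$, of $y[\tilde v]$ for some $\tilde v$ in the subset.*

*Proof.* Let $V(s)=\int_s^0v$, and let $D$ be the secant slope between the solutions for $v$ and $\tilde v$. The diagonal of $\dot D$ has root mean square at most $C\Lambda$. The vector $\xi=x-\tilde x+D(V-\tilde V)$ solves

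$$
\dot\xi=(-1+DX)\xi+\big[\dot D-(-1+DX)D\big](V-\tilde V).
$$

Since $V-\tilde V$ is constant on groups, Lemma 1 gives

$$
\|y[v]-y[\tilde v]\|\le\|v(0)-\tilde v(0)\|+C\Lambda\int_{-\infty}^0e^{s/2}\|V-\tilde V\|\,ds .
$$

Approximate $v(0)$ within $c_0\rho$. On $[-k-1,-k]$, approximate $V$ within $c_0\rho e^{k/4}/\Lambda$. By Fact 2, this interval costs entropy $C\Lambda\rho^{-1/2}e^{-k/8}+C\log(2\Lambda/\rho)$. It costs nothing once $k\ge C\log(2\Lambda/\rho)$. Summing over $k$ proves the lemma. ∎

## II. Excitation and inhibition cancel uniformly over histories

**Proposition 3.** *For $1\le\Lambda\le N$, let*

$$
R_\Lambda=\sqrt N\sup_{v\in\Omega_\Lambda}\big|\langle\sigma\phi(y[v])\rangle\big| .
$$

*Then $\mathbb E[1_{\mathcal G}R_\Lambda]\le C\sqrt\Lambda$ for all $N$ larger than a constant.*

The excitatory and inhibitory columns have different laws, so there is no exact symmetry. We compare with a symmetric ensemble, using Lindeberg's replacement method with a smoothed maximum as in Chatterjee [18].

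*Proof.* For $\alpha=(\pm,a,v,\tilde v)$ put

$$
F_\alpha=\pm N^{-1/2}\sum_{j:\,a(j)=a}\sigma_j\,\phi(y_j[v])\,\phi(y_j[\tilde v]).
$$

We also include indices for which the last factor is omitted. Let $S=\sup_\alpha F_\alpha$, so that $R_\Lambda\le CS$. Each $x[v](s)$ is an average of vectors $\phi(y[v_t])$. Hence, for all histories and times,

$$
\Big|\sum_{j:\,a(j)=a}\sigma_j\,x_j[v](s)\,x_j[\tilde v](\tilde s)\Big|\le\sqrt N\,S .
\tag{12}
$$

Take the net of Lemma 2 with $\rho=\sqrt{\Lambda/N}$, and put

$$
\beta=(\Lambda N)^{1/4}\le\sqrt N,\qquad F=\beta^{-1}\log\sum_{\alpha\in\text{net}}e^{\beta F_\alpha}.
$$

Then $F\ge0$ and $|F-S|\le C\sqrt\Lambda$ on $\mathcal G$.

**Step 1: a symmetric ensemble.** Let $\bar X$ have independent entries. The law of $\bar X_{ij}$ is the equal mixture of the laws of an excitatory and an inhibitory entry of $X$ from module $a(j)$ to module $a(i)$.

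Pair the excitatory and inhibitory neurons within each group, and swap each pair independently with probability $1/2$. This preserves the law of $\bar X$ and the event $\mathcal G$, and it permutes the coordinates of every $y[v]$.

Conditionally on the unswapped matrix, $F_\alpha$ is then a sum of independent random signs with bounded variance. Its increments are sub-Gaussian for the distances $C\|y[v]-y[\tilde v]\|$. Dudley's bound and Lemma 2 give

$$
\mathbb E[(1_{\mathcal G}S)(\bar X)]\le C\int_0^1(\Lambda\rho^{-1/2})^{1/2}d\rho\le C\sqrt\Lambda .
$$

**Step 2: derivatives.** Let $F_\alpha^{(k)}$, or primes, denote derivatives with respect to $X_{ij}$. Let $t_{ij}=\sigma_jt_{a(i)a(j)}$ be bounded. We claim that, in the interior of $\mathcal G$,

$$
|F^{(k)}_\alpha|\le C\quad(1\le k\le4),\qquad \sum_{ij}|F^{(k)}_\alpha|^2\le CN\quad(1\le k\le3),
\tag{13}
$$

$$
\Big|\sum_{ij}t_{ij}F'_\alpha F'_{\tilde\alpha}\Big|\le C\sqrt N\,S,\qquad
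\Big|\sum_{ij}t_{ij}F''_\alpha\Big|\le CN(1+S).
\tag{14}
$$

First take an index with one history. Let $\xi_k,\zeta_k$ be the $k$-th derivatives of $x,y$, with $\xi_0=x$. They exist by Lemma 1 and the implicit function theorem, and satisfy

$$
\zeta_k=X\xi_k+k(\xi_{k-1})_je_i,\qquad \dot\xi_k=-\xi_k+D\zeta_k+n_k .
$$

Here $n_1=0$, $n_2=\phi''\zeta_1^2$, $n_3=3\phi''\zeta_1\zeta_2+\phi'''\zeta_1^3$, and $n_4$ is a similar polynomial. The Euclidean norm is submultiplicative for coordinatewise products, and $|x_j|\le1$. By induction, $|\xi_k|+|\zeta_k|\le C$ for $1\le k\le4$. This gives the first bound in (13).

Variation of constants gives

$$
F^{(k)}_\alpha=\int\Big[k\,\mathbf p_i(s)\,(\xi_{k-1})_j(s)+\tilde{\mathbf p}(s)\cdot n_k(s)\Big]\nu(ds).
\tag{15}
$$

On the atom of $\nu$, $\tilde{\mathbf p}$ equals $\mathbf p_0=\pm N^{-1/2}\sigma1_a$. For $s<0$ it equals $e^{-s/2}\Phi(0,s)^{\!\top}X^{\!\top}D(0)\mathbf p_0$. In both cases $\mathbf p=D\tilde{\mathbf p}$. These vectors have Euclidean norm at most $C$ and do not depend on $(i,j)$.

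Moreover,

$$
\zeta_1(t)=x_j(t)e_i+\int_{-\infty}^tX\Phi(t,s)D(s)e_i\,x_j(s)\,ds .
\tag{16}
$$

Hence $|(\zeta_1)_l(t)|\le\Gamma_{li}(t)$, where

$$
\Gamma_{li}(t)=\delta_{li}+\int_{-\infty}^t|(X\Phi(t,s)D(s))_{li}|\,ds .
$$

All rows and columns of $\Gamma(t)$ have Euclidean norm at most $C$.

Every term of $n_2$ and $n_3$ contains a factor $\zeta_1$. By Cauchy–Schwarz, $|\tilde{\mathbf p}\cdot n_k|^2\le C\sum_l\tilde{\mathbf p}_l^2\Gamma_{li}^2$, and the sum of this over $i$ is bounded. Together with $\sum_i\mathbf p_i^2\le C$, this proves the second bound in (13).

For the first bound in (14), insert (15) with $k=1$. Sum over $j$ using (12), and then over $i$ using Cauchy–Schwarz.

For the second bound, consider the two terms of (15) with $k=2$.

- We have $|(\xi_1)_j(s)|\le\int|\Phi_{ji}(s,s')|\,ds'$, whose sum over $j$ is at most $C\sqrt N$. Also $\sum_i|\mathbf p_i|\le C\sqrt N$. The first term therefore contributes at most $CN$.
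- In the second term, insert (16) twice and sum over $j$ using (12). The result is at most $C\sqrt N\,S\int\sum_{l,i}|\tilde{\mathbf p}_l|\Gamma_{li}^2\,d\nu\le CNS$.

For an index with two histories, $F_\alpha^{(k)}$ is a sum of two expressions of the form (15) and of mixed terms at time $0$. For $k=2,3$, each mixed term is $N^{-1/2}$ times a sum over neurons of products containing a factor $\zeta_1$ from one history. For $k=2$, the other factor is $\zeta_1$ from the other history. These terms obey the same estimates as the terms $\tilde{\mathbf p}\cdot n_k$. This proves (13) and (14).

**Step 3: interpolation.** Let each entry of $X^\tau$ independently equal $X_{ij}$ with probability $\tau$ and $\bar X_{ij}$ otherwise. The $\tau$-derivative of $\mathbb E[(1_{\mathcal G}F)(X^\tau)]$ is a sum over $(i,j)$. Each summand is the expected difference between replacing that entry by a fresh copy of $X_{ij}$ and replacing it by a fresh copy of $\bar X_{ij}$.

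The event $X^\tau\notin\mathcal G^\circ$ contributes at most $CN^{5/2}e^{-c_0N}$. On $\mathcal G^\circ$, Taylor-expand both replacements about $X^\tau$. The first-order terms cancel. The two variances differ by $t_{ij}/N$, with $t_{ij}$ of the form used in (14).

Let $\pi$ denote the average over the net with weights proportional to $e^{\beta F_\alpha}$. Then $F''=\pi(F_\alpha'')+\beta\operatorname{Var}_\pi(F_\alpha')$. By (14) and $\beta\le\sqrt N$, the second-order terms total at most $C(1+S)$.

For the remainder, (13) gives

$$
|F'''|\le C\,\pi\Big(|F'''_\alpha|+\beta^2\big(|F'_\alpha|^2+|F''_\alpha|^2\big)\Big).
$$

Changing one entry by $O(N^{-1/2})$ changes the weights of $\pi$ by a bounded factor. It changes each $F_\alpha^{(k)}$, $k\le3$, by $O(N^{-1/2})$. By (13) again, the remainders total at most

$$
CN^{-3/2}\big(N^{3/2}+\beta^2N\big)\le C\sqrt\Lambda .
$$

Therefore $\frac d{d\tau}\mathbb E[1_{\mathcal G}F]\le C\,\mathbb E[1_{\mathcal G}F]+C\sqrt\Lambda$. Gronwall's inequality and Step 1 complete the proof. ∎

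## III. The feedback available to a tonic input

### Gaussian fields

The *computable* vectors form the smallest linear space of functions of $X$ with the following two properties.

- It contains the indicator vectors of the cells.
- If it contains $w^1,\dots,w^n$, it contains $1_{\rm cell}\,\psi(Xw^1,\dots,Xw^n)$ for every cell and every bounded Lipschitz $\psi$.

Each computable vector is given by a finite recipe that does not depend on $N$. It has bounded entries. On sets of bounded operator norm, it is a Lipschitz function of the matrix, from $\|\cdot\|_{\rm op}$ to $\|\cdot\|$.

A random vector $x$ is *tame* if, for each $\delta>0$, some computable $w$ satisfies $\mathbb P(\|x-w\|>\delta)\to0$. Limits below are in probability.

The next lemma is a case of the universality of state evolution (see [19]). We include a cavity proof.

**Lemma 4.** *For tame $w,\tilde w$, the average of $w\tilde w$ over each cell has a deterministic limit. In particular,*

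$$
Q_a(w,\tilde w)=\lim\sum_j\operatorname{Var}(X_{ij})\,w_j\tilde w_j,\qquad a(i)=a,
$$

*exists. For tame $w^1,\dots,w^n$, the empirical law of $(Xw^1,\dots,Xw^n)$ on any cell of module $a$ converges, together with its second moments, to the centered Gaussian law with covariance $Q_a$.*

*Proof.* By approximation it suffices to treat computable vectors. We use induction on the depth of the recipe. The Gaussian statement at one depth gives the limits of averages at the next. It remains to deduce the Gaussian statement from these limits.

Fix two neurons $i,i'$ of the cell. Their rows enter the recipe for $w$ only through finitely many bounded numbers $z$, namely coordinates $i,i'$ of the intermediate computable vectors. Prescribing these numbers defines a vector $w(z)$ that is independent of the two rows. If the remaining rows form a matrix of norm at most $K$, then $z\mapsto w(z)$ is Lipschitz in Euclidean norm, uniformly in $N$.

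For fixed $z$, the product $X_i\cdot(w(z)-w(0))$ has conditional variance $O(1/N)$. Since $|X_i|\le C$, a finite net in $z$ shows that $X_i\cdot(w-w(0))\to0$. This difference is also bounded.

Conditionally on the other rows, the central limit theorem applies independently to $X_i\cdot w(0)$ and $X_{i'}\cdot w(0)$, jointly for $w^1,\dots,w^n$. Computing the mean and variance of an empirical average gives weak convergence. The fourth moments of $X_i\cdot w$ are bounded on $\mathcal G$, so the second moments converge too. ∎

In particular, the squared coordinates of $Xw$ are uniformly integrable. It follows that $1_{\rm cell}\psi(Xw^1,\dots,Xw^n)$ is tame for tame $w^k$ and continuous $\psi$ of linear growth.

Each $x[v](t)$ is tame. By Lemma 1 we may start from $0$ in the distant past, and Euler's scheme then gives computable approximations.

For computable $c$ and $v\in\Omega=\bigcup_\Lambda\Omega_\Lambda$, we can therefore define

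$$
\mu^\infty(v)=\lim\langle\phi(y[v])\rangle,\qquad \Psi^c(v)=\lim\langle c\,\phi'(y[v])\rangle .
$$

By Lemma 2, the convergence is uniform on each $\Omega_\Lambda$.

### Every law can be read from the slopes

For a function $F$ on $\Omega$, let $\mathcal KF(v)=\int_{-\infty}^0e^sF(v_s)\,ds$. Let $u_k(v)$ be the value of $v(0)$ on channel $k$ of the first module, minus its value on the silent channel of that module.

**Proposition 5.** *Let $\tilde U_1,\dots,\tilde U_M$ be polynomials in finitely many of the functions $\mathcal K^n\mu_a^\infty$ and $\mathcal K^nu_k$, $n\ge1$. For every $\delta>0$ there is a computable $c$ with*

$$
\sup_{v\in\Omega}\big|\Psi^c(v)-\tilde U(v)+\mu^\infty(v)\big|\le\delta .
$$

*There is also a computable $w$ with $\sup_{v\in\Omega}\big|\lim\overline{w\,x[v]}-1\big|\le\delta$.*

The choices are uniform over all of $\Omega$. This will let us choose $\Lambda$ afterwards.

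*Proof.* All closures are taken in the supremum norm on $\Omega$. Let $\mathcal L$ be the closure of the functions $v\mapsto\lim\overline{w\,x[v]}$, with $w$ computable. All limiting variances are positive, so for each $a$ the space $\mathcal L$ is also the closure of the functions $Q_a(w,x[v])$.

Fix a group $\gamma$ in module $a$, and let $\psi$ be $\phi$ or $\phi'$. Let $\mathcal R^\psi_\gamma$ be the closure of the functions $v\mapsto\lim\langle c\,\psi(y[v])\rangle_\gamma$, with $c$ computable. Since $x=\mathcal K\phi(y)$, bounded convergence gives

$$
\mathcal K\,\mathcal R_\gamma^\phi\subset\mathcal L .
\tag{17}
$$

Write $q(v)=Q_a(x[v],x[v])\le C$, and let $Z$ be standard normal. Take $c=\min\{\exp(Xw-Q_a(w,w)/2),R\}$ and let $R\to\infty$. Lemma 4 and the Gaussian shift formula give

$$
\mathbb E\,\psi\big(v_\gamma(0)+\ell+\sqrt q\,Z\big)\in\mathcal R^\psi_\gamma\qquad\text{for every }\ell\in\mathcal L .
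\tag{18}
$$

*Constants.* The function $\ell_0=\lim\overline{x[v]}$ belongs to $\mathcal L$ and is at least $\frac12\phi(\min\mathcal I)>0$. Use (18) with $\psi=\phi$ and $\ell=t\ell_0$, and let $t\to\infty$. This gives $1\in\mathcal R^\phi_\gamma$. By (17), $1\in\mathcal L$, which is the last assertion of the proposition.

*Other nonlinearities.* We may now add any constant to $\ell$ in (18) and integrate over that constant. Let $\chi$ be smooth and compactly supported. Since $\chi'*\phi=\chi*\phi'$, for either choice of $\psi$ we obtain

$$
\mathbb E(\chi*\phi')\big(v_\gamma(0)+\ell+\sqrt q\,Z\big)\in\mathcal R_\gamma^\psi .
$$

The functions $v_\gamma(0)$, $\ell$ and $q$ are bounded, so this inclusion passes to bounded, locally uniform limits of the functions $\chi*\phi'$. One such limit is $\phi$ itself. Another is $e^{i\lambda y}$ for small $\lambda$, because the Fourier transform of $\phi'$ does not vanish near $0$. Thus $\mathcal R^\psi_\gamma$ contains $\mathbb E\phi(v_\gamma(0)+\sqrt qZ)$, as well as the real and imaginary parts of

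$$
\exp\big(i\lambda(v_\gamma(0)+\ell)-\lambda^2q/2\big).
$$

Replace $\ell$ by $\ell/\lambda$ and let $\lambda\to0$ to obtain $e^{i\ell}$. By the Stone–Weierstrass theorem, $\mathcal R_\gamma^\psi$ contains every continuous function of finitely many elements of $\mathcal L$. Taking instead $\ell=0$, and dividing the imaginary part by $\lambda$, gives $v_\gamma(0)\in\mathcal R_\gamma^\psi$.

*Memory.* We have shown that $\mathcal L\subset\mathcal R_\gamma^\phi$, so (17) gives $\mathcal K\mathcal L\subset\mathcal L$. It also gives $\mathcal K\mu_a^\infty\in\mathcal L$ and $\mathcal Ku_k\in\mathcal L$. Hence all arguments of $\tilde U$ belong to $\mathcal L$, and

$$
\tilde U_a-\mathbb E\phi\big(v_\gamma(0)+\sqrt qZ\big)\in\mathcal R^{\phi'}_\gamma .
$$

Choose $c$ separately on each group, and average over the groups of each module. ∎

### Linear response

**Lemma 6.** *Fix $\Lambda$ and a computable $c$, and put $\eta=\Lambda/\sqrt N$. Let $y^c[v]$ solve (9) with $f=\eta\sigma c$. Then*

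$$
\sup_{v\in\Omega_\Lambda}\Big|\eta^{-1}\big\langle\sigma\big(\phi(y^c[v])-\phi(y[v])\big)\big\rangle-\Psi^c(v)\Big|\longrightarrow0 .
$$

*Proof.* Constants here may depend on $c$ and $\Lambda$. We identify diagonal matrices with their diagonals. For slopes $D,\tilde D$ and any $R>0$,

$$
\|(\tilde D-D)z\|\le R\|\tilde D-D\|+\|(|z_j|-R)_+\| ,
\tag{19}
$$

where the last norm is that of the vector with the indicated entries.

Fix $v$ and let $D=\phi'(y[v](\cdot))$. Let $\xi$ be the bounded solution of

$$
\dot\xi=-\xi+D\zeta,\qquad \zeta=\sigma c+X\xi .
$$

We first check that each $\xi(t)$ is tame. Truncate the past and the Dyson series. Each term then arises from the previous one, $w(s)$, by integrating $D(s)Xw(s)$ against an exponential. Inductively, $w(s)$ is tame and Lipschitz in $s$. By Lemma 4 and (19), the integrand is tame and is uniformly approximable in probability by deterministic step discretizations. So its integral is tame.

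By Lemma 4, the vector $DX\xi$ has the same limiting average on the two cells of a group. Thus $\langle\sigma DX\xi\rangle\to0$, and

$$
\langle\sigma D\zeta\rangle(0)\to\Psi^c(v).
$$

For another history $\tilde v$, the quotient $\tilde\zeta=(y^c[\tilde v]-y[\tilde v])/\eta$ solves the same system with secant slopes $\tilde D$ in place of $D$. Lemma 1 gives

$$
\|\tilde D\tilde\zeta-D\zeta\|(0)\le C\int\|(\tilde D-D)\zeta\|\,d\nu,
\qquad
\|\tilde D-D\|\le C\eta+C\|y[\tilde v]-y[v]\| ,
$$

the second bound holding at every time.

Apply (19). Its last term has small integral for large $R$, by uniform integrability. Its first term has small integral when $\tilde v$ lies in a deterministic neighborhood of $v$, by (10). Finitely many such neighborhoods cover $\Omega_\Lambda$, and $\Psi^c$ is continuous there. This proves the lemma. ∎

## IV. Closing the loop

The following statement tolerates a perturbation of the weights and gives both main theorems.

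**Proposition 7.** *Assume case (a) or (b), and let $\varepsilon>0$. There are $\delta>0$, a computable $c$ and a constant $\Lambda$ such that, for large $N$, the following holds with probability at least $1-\varepsilon$. Put $\eta=\Lambda/\sqrt N$. For every matrix $Y$ and vector $b$ with*

$$
\|Y\|_{\rm op}+\|b\|\le N^{-1/3},\qquad \sup_{v\in\Omega_\Lambda}\|Yx[v]+b-\eta\sigma c\|\le\delta\eta,
\tag{20}
$$

*the network with weights $W+Y$ and tonic input $b$ obeys $U$ within $\varepsilon$.*

*Proof.* Decrease $\varepsilon$ so that $J^+$ contains the $\varepsilon$-neighborhood of $J$. We choose $\delta$ small, then $c$, then $\Lambda$ large, and finally $N$ large. The constants $C,c_0$ and those in $O(\cdot)$ do not depend on these choices.

The moments $\mathcal K^nm_a$ and $\mathcal K^nu_k$, $n\ge1$, determine Laplace transforms, so they separate pasts. By Stone–Weierstrass there is a polynomial $\tilde U$ in these moments with $|\tilde U-U|\le\delta$. In case (b) we give it equal components. Since $m=\mathcal K\mu$, Proposition 5 applies to $\tilde U$ and supplies $c$.

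Along any trial, $\tilde U(t)$ is Lipschitz with a constant independent of $\Lambda$. For large $\Lambda$, Proposition 3 gives $R_\Lambda\le\delta\Lambda$ with probability at least $1-\varepsilon/2$. We work on this event and on $\mathcal G$, together with the uniform approximations of Supplementary III.

Consider a trial with $\mu(0)=U(0)$. It solves (9) with $v=h_a+u_k$ and $f=Yx+b$. By (11), its drive is $C$-Lipschitz for $t\le0$. We run a continuity argument on the largest interval $[0,T]$ on which $|\mu-U|\le\varepsilon$ and $v_t\in\Omega_\Lambda$.

**The feedback.** By (10), $\|x(t)-x[v_t]\|\le CN^{-1/3}$ for all $t\le T$. So (20) gives $\|f(t)-\eta\sigma c\|\le2\delta\eta$. Also $\mu(t)=\mu^\infty(v_t)+o(1)$, uniformly for $t\le T$.

Put $d=\mu-\tilde U$. Combining (10), the bound on $R_\Lambda$, Lemma 6 and Proposition 5 gives

$$
\sqrt N\,\langle\sigma\phi(y)\rangle=-\Lambda d+O(\delta\Lambda).
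$$

Set $\Delta_-=0$ in case (a), and $\Delta_-=\max(-\Delta,0)$ in case (b). In case (b) we have $P\mu=Pd$. Equation (8) therefore becomes

$$
\dot h=-\mathbf Bd+O(\delta\Lambda),\qquad \mathbf B=\lambda_0\Pi+\lambda_1P,
$$

where

$$
\lambda_0=\bar w\Lambda,\qquad \lambda_1=\bar w\big(\bar r\Lambda+\sqrt N\Delta_-/2\big).
$$

The terms of size $O(1+\kappa)$ have been absorbed by taking $\Lambda$ large. Both eigenvalues are at least $c_0\Lambda$.

Let $\Sigma=\operatorname{diag}\langle\phi'(y)\rangle$, which satisfies (11). The remaining contributions to $\dot d$ come from $\dot u$, $(X+Y)\dot x$ and $\dot{\tilde U}$. They are bounded independently of $\Lambda$. Thus, almost everywhere,

$$
\dot d=-\Sigma\mathbf Bd+O(\delta\Lambda).
\tag{21}
$$

Initially $|d|\le\delta$. In case (a) we have $\lambda_1\le C\Lambda$, and in case (b) we have $Pd(0)=0$. In both cases $|\mathbf Bd(0)|\le C\delta\Lambda$.

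**Accuracy.** Let $V=d^{\top}\mathbf Bd$, so that $V(0)\le C\delta^2\Lambda$. By (21),

$$
\dot V\le-c_0|\mathbf Bd|^2+C\delta\Lambda|\mathbf Bd|,\qquad |\mathbf Bd|^2\ge c_0\Lambda V .
$$

Hence $V\le C\delta^2\Lambda$ on $[0,T]$, and $|d|\le C\delta$. For small $\delta$ this gives $|\mu-U|\le\varepsilon/2$.

**Speed.** Using $|d|\le C\delta$ in (21),

$$
\tfrac12\tfrac d{dt}|Pd|^2\le-c_0\lambda_1|Pd|^2+C\delta\Lambda|Pd| .
$$

Thus $\lambda_1|Pd|\le C\delta\Lambda$, and $|\dot h|\le C\delta\Lambda\le\Lambda/2$. We may assume $L<\Lambda/2$.

Both conditions defining $T$ hold with room to spare, and $\dot h$ is continuous for $t\ge0$. Therefore $T=\infty$. ∎

**Proof of Theorem 2.** Apply Proposition 7 with $Y=0$ and $b=\eta\sigma c$. ∎

**Proof of Theorem 1.** We may assume $\varepsilon\le1/4$. Take $\delta,c,\Lambda$ from Proposition 7. Constants may now depend on all choices made before $N$. By Proposition 5 there is a computable $w$ such that, with probability tending to one,

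$$
\sup_{v\in\Omega_\Lambda}\big\|c\,\overline{w\,x[v]}-c\big\|\le\delta/3 .
$$

Divide $[w_0,w_1]$ into bins of equal width $\vartheta$. Let $X^\circ$ be obtained from $X$ by moving each $\omega_{ij}$ to the midpoint of its bin. Fact 1 gives $\|X-X^\circ\|_{\rm op}\le C\vartheta$ with high probability, where $C$ does not depend on $\vartheta$.

Let $c^\circ,w^\circ$ be the recipes for $c,w$ evaluated on $X^\circ$. For a small fixed $\vartheta$,

$$
\sup_{v\in\Omega_\Lambda}\big\|c^\circ\,\overline{w^\circ x[v]}-c\big\|\le2\delta/3
$$

with probability tending to one.

Let $\chi(\omega)=\sin^2(\pi(\omega-w_0)/\vartheta)$. Move each magnitude within its bin by

$$
\omega_{ij}\mapsto\omega_{ij}+t_{ij}\chi(\omega_{ij}),\qquad 
t_{ij}=\frac{2\Lambda\,\sigma_i\sigma_j\,c_i^\circ w_j^\circ}{g\,p_{ij}N}.
$$

This changes $W$ by the matrix

$$
Y_{ij}=\frac\eta N\,\sigma_ic_i^\circ w_j^\circ\cdot\frac{2A_{ij}\chi(\omega_{ij})}{p_{ij}} .
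$$

The last factors are independent, bounded and of mean one. The vectors $c^\circ,w^\circ$ have bounded entries. So Fact 1 gives

$$
\big\|Y-\eta\,(\sigma c^\circ)(w^\circ)^{\top}/N\big\|_{\rm op}\le C\eta/\sqrt N
$$

with high probability. Thus (20) holds with $b=0$. For large $N$, the matrix $W+Y$ obeys $U$ within $\varepsilon$ with probability at least $1/2$.

Now condition on all $A_{ij}$ and all bins. The $t_{ij}=O(1/N)$ are then fixed, and the magnitudes are independent and uniform in their bins. For large $N$, each map above is a diffeomorphism of its bin. The density of its image relative to the uniform law has second moment

$$
\mathbb E\,\frac1{1+t_{ij}\chi'(\omega_{ij})}\le1+Ct_{ij}^2,
$$

because $\chi'$ has mean zero on each bin.

Since $\sum_{ij}t_{ij}^2\le C$, the law of $W+Y$ has a density relative to that of $W$ whose second moment is at most $e^{C}$. By Cauchy–Schwarz,

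$$
\tfrac12\le e^{C/2}\,\mathbb P(W\text{ obeys }U\text{ within }\varepsilon)^{1/2}.
\qquad∎
$$

## V. Locking outside the window

**Proof of Theorem 3.** On $\mathcal G$, let $Z_0$ be the maximum of $R_\Lambda/\Lambda^{3/4}$ over the powers of two $\Lambda\le N$. By Proposition 3,

$$
\mathbb E[1_{\mathcal G}Z_0]\le C\sum_k2^{-k/4}\le C .
$$

Consider a solution as in the theorem. Its drive takes values in $\mathcal I$, and (7) and (8) hold for all $t$ with $\theta=0$. Let $\Lambda=\max(1,\operatorname{Lip}v)$. By (8), $\Lambda\le C\sqrt N$. Comparing with the solution for $f=0$ through (10) gives

$$
\sqrt N\,|\langle\sigma\phi(y)\rangle|\le2Z_0\Lambda^{3/4}+C\sqrt N\|b\| .
\tag{22}
$$

Insert this in (8) and use Young's inequality:

$$
\Lambda\le C\big(1+Z_0^4+\sqrt N|\Delta|+\sqrt N\|b\|\big).
$$

Since $\operatorname{Lip}(\mu)\le C\Lambda$, this proves (6) with $Z_N=C(1+Z_0^4)$.

The bound (22) also holds for $\langle\sigma x\rangle=\mathcal K\langle\sigma\phi(y)\rangle$. As $h$ is bounded, (7) gives

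$$
\sqrt N|\Delta|\,|Pm|\le C+CZ_0\Lambda^{3/4}+C\sqrt N\|b\| .
$$

The bound on $\Lambda$ and Young's inequality now give (5). ∎

## VI. Chaos at every gain

**Proof of the Corollary.** There are Lipschitz scalar equations $\dddot z=F(z,\dot z,\ddot z)$ that have a horseshoe; they arise from Shilnikov homoclinic orbits [20,21]. We use the following features of a horseshoe.

- A section of the flow contains a square $[-1,1]^2$ with two disjoint closed vertical strips.
- Orbits from each strip return transversally to the section after a bounded time that depends continuously on the starting point.
- The return map sends each strip into $\mathbb R\times(-1,1)$. It sends the two vertical sides of the strip to opposite components of $\{|\text{first coordinate}|>1\}$.

Apply (4) to the network-averaged rate, on a compact neighborhood of these orbit segments. This defines a law with equal components. By case (b) of Theorem 1, with probability bounded away from zero the jet of every consistent trial solves the equation, in that neighborhood, up to an arbitrarily small fixed error.

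For small enough error, such a jet starting in a strip crosses the section exactly once near the nominal return time. The crossing is transversal, lies near the nominal return point, and depends continuously on the trial. The third property above therefore persists.

We next construct a continuous family of consistent trials whose initial jets traverse the square horizontally. Keep all rates equal to $\mu_0$ before time $-1$, with one fixed network past. On $[-1,0]$, add $\vartheta$ times a linear combination of fixed smooth functions that vanish near $-1$. This prescribes $(\mu,\mathcal K\mu,\mathcal K^2\mu,\mathcal K^3\mu)(0)$ freely. For small $\vartheta$, the rates remain $L$-Lipschitz and in $J$. The cue construction in Methods depends continuously on the parameters.

We now use the standard crossing argument [22]. A path across the square contains a subpath across either strip. The returns of that subpath contain a new path across the square. By induction, every binary word of length $n$ is the itinerary of a trial.

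Two jets that remain uniformly close have close crossing times, by transversality, and hence have the same itinerary. We therefore obtain $2^n$ trials that are pairwise separated by a fixed distance within time $Cn$.

Consequently, the system consisting of $x$, the decaying cue and the two filters $\mathcal Km,\mathcal K^2m$ has positive topological entropy on a compact forward-invariant set. Its entropy is carried by its maximal invariant subset. There the cue vanishes, and the filters are continuous functions of $x$, determined by its backward orbit. The uncued flow (2) therefore has positive topological entropy. ∎
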